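\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\f}{\mb{f}}
\newcommand{\x}{\mb{x}}
\newcommand{\y}{\mb{y}}
\newcommand{\z}{\mb{z}}
\newcommand{\ba}{\mb{a}}
\newcommand{\0}{\mb{0}}
\newcommand{\Su}{\mathsf{S}}
\newcommand{\Po}{\mathsf{V}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\PA}{\mathcal{PA}}
\newcommand{\UE}{\textsf{UEOPL}}
\newcommand{\PUE}{\textsf{PromiseUEOPL}}
\newcommand{\RoC}{\textsc{Root-or-Collision}}
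\newcommand{\Inv}{\textsc{Inversion}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\core}{core}

\begin{document}

\title{Root-finding for invertible piecewise-affine functions in abs-normal form is \UE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Piecewise-affine equation systems model circuits and ReLU networks, and are generated in ``abs-normal form'' by algorithmic differentiation. Zhang and Khan reformulated these systems as complementarity problems, and gave a P-matrix condition under which a root is unique. We determine the complexity of root-finding when the function is only assumed to be injective. Every piecewise-affine function from $\R^n$ to itself has a root or takes some value twice. We show that exhibiting one of these, given an abs-normal form, is complete for the class Unique End of Potential Line (\UE), even when $n=2$. Likewise, inverting a piecewise-affine homeomorphism is complete for \PUE. This holds in the plane, and it holds in variable dimension when all leading principal minors of all Jacobians equal one. Thus \UE, whose known complete problems were discrete, is the class of the continuous pigeonhole principle. It follows that every P-matrix linear complementarity problem reduces to an invertible system in two unknowns, and that such systems cannot be solved in polynomial time under established cryptographic assumptions.
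\end{abstract}

\section{Introduction}

Piecewise-affine equations describe resistive circuits and neural networks with ReLU activations, and they serve as local models in nonsmooth equation-solving. The piecewise-linearization mode of algorithmic differentiation~\cite{Griewank} supplies these models in \emph{abs-normal form}~\cite{GBRS}, a compact matrix encoding that may describe exponentially many affine pieces. Zhang and Khan~\cite{ZK} recently showed that root-finding for any abs-normal form is a mixed linear complementarity problem, and often a linear complementarity problem (LCP). When the matrix of this LCP is a P-matrix, the system has exactly one solution for every right-hand side.

A system may be well-posed in this sense without satisfying the P-matrix condition. Griewank et al.~\cite{GBRS} already observed that structure is lost in passing to a complementarity problem, and Example~\ref{ex:run} below shows this in one variable. This leaves the question of how much well-posedness itself is worth computationally. Root-finding is \textsf{NP}-hard in general, since it includes all LCPs. When a root is guaranteed by Brouwer's theorem, it is \textsf{PPAD}-complete~\cite{EY}, even in two unknowns~\cite{Mehta}. Recognizing injective ReLU networks is \textsf{coNP}-hard~\cite{FGS}, but this says nothing about inverting a network that is known to be injective.

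We will show that the answer is given by the class \UE\ of Fearnley, Gordon, Mehta and Savani~\cite{FGMS}. This class consists of the search problems that reduce to finding the end of a single long path along which a potential increases. It lies in $\textsf{PPAD}\cap\textsf{PLS}$, and is strictly smaller in the black-box model~\cite{Goos}. It contains the P-matrix LCP, piecewise-linear contraction, and unique sink orientations. Fearnley et al.\ conjectured that these three problems are complete, and proved completeness for a problem about direction functions on a grid, called One-Permutation Discrete Contraction (OPDC). Recent work uses \UE\ to study Tarski fixed points~\cite{BFHS} and crossing curves~\cite{HMR}. To our knowledge, however, no continuous problem has been shown to be complete for this class.

Our complete problem is the following: given any abs-normal form of a function $\f:\R^n\to\R^n$, find a root of $\f$ or two distinct points with the same image. This is Papadimitriou's pigeonhole problem~\cite{Papadimitriou} with the Boolean circuit replaced by an abs-normal form. It remains complete when $n=2$, and its restriction to injective functions is complete for the corresponding promise class. The difficult direction is hardness. The usual way to hide a path in a function is to modify the function in a thin tube around the path. But a homeomorphism that drags the end of such a tube to its start must send some points near the end to the middle, and a small circuit has no way to locate the middle. We instead compose polynomially many homeomorphisms, some of which depend on hidden points of the path. The composition is arranged so that a hidden point affects the result only when it can be read from the current point or from the original input.

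The closest earlier argument is the reduction to OPDC in~\cite{FGMS}. From it we borrow the idea of halving a path recursively while storing its midpoint, which goes back to Bennett's pebbling~\cite{Bennett} and its uses in~\cite{AKV,BPR,HY}. That reduction controls only the zeros of a discrete map in certain slices, whereas we must make a continuous map injective everywhere. Our membership proof uses classical path-following~\cite{Katzenelson,EavesScarf}, with the path parameter as a potential, as was done for Lemke's algorithm in~\cite{FGMS}.

This article is organized as follows. Section~\ref{sec:prelim} reviews abs-normal forms and line-following problems. Section~\ref{sec:upper} formulates root-finding as line-following, and Section~\ref{sec:lower} gives two formulations in the opposite direction. Section~\ref{sec:main} combines these into the main result, Theorem~\ref{thm:main}, and derives consequences for complementarity and optimization.

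\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Absolute values, maxima, floors and inequalities of vectors are taken componentwise. Distances are measured in the maximum norm, and $\clip(t):=\min(1,\max(0,t))$. A \emph{piecewise-affine} ($\PA$) function is continuous and has finitely many affine pieces. Numerical inputs and outputs of algorithms are rational and written in binary.

\subsection{Abs-normal forms}

\begin{definition}[from~\cite{GBRS}]
An \emph{abs-normal form} of $\f:\R^n\to\R^m$ is a representation
\begin{equation}\label{eq:ANF}
\z=\mb c+\mb Z\x+\mb L|\z|,\qquad \f(\x)=\mb b+\mb J\x+\mb Y|\z|,
\end{equation}
where $\z\in\R^s$ and $\mb L$ is strictly lower triangular. The first equation determines $\z=\z(\x)$ by forward substitution.
\end{definition}

By a \emph{program} we mean a straight-line program using rational constants, addition, multiplication by rational constants, and absolute values. These operations also provide $\max$, $\min$ and $\clip$. Listing the arguments of the absolute values converts a program into an abs-normal form in polynomial time. Indeed, each resulting coefficient is a sum, over paths in the computational graph, of products of constants along the path, and so has polynomial length.

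\begin{proposition}[from~\cite{ZK}]\label{prop:ZK}
Let $m=n$, and define
\[
\tilde{\mb Z}:=(\mb I-\mb L)^{-1}\mb Z,\qquad \tilde{\mb L}:=(\mb I-\mb L)^{-1}(\mb I+\mb L),\qquad \tilde{\mb J}:=\mb J+\mb Y\tilde{\mb Z}.
\]
If $\tilde{\mb J}$ is nonsingular, then solving $\f(\x)=\0$ is equivalent to an LCP with the matrix $\check{\mb S}:=\tilde{\mb L}-\tilde{\mb Z}\tilde{\mb J}^{-1}\mb Y(\mb I+\tilde{\mb L})$. If $\check{\mb S}$ is a P-matrix, then $\f$ has exactly one root for each choice of $\mb b$.
\end{proposition}

\begin{example}\label{ex:run}
The function $f(x)=x+|x+1|-|x-1|-4$ has slopes $1,3,1$, and so is bijective. With $\z=(x+1,\,x-1)$ we obtain $\tilde{\mb J}=1$ and
\[
\check{\mb S}=\begin{bmatrix}-1&2\\-2&3\end{bmatrix},
\]
which is not a P-matrix.
\end{example}

An injective $\PA$ function from $\R^n$ to itself is a homeomorphism of $\R^n$~\cite{Scholtes}. Hence both of the following problems always have solutions.

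\begin{definition}
In the problem \RoC, we are given an abs-normal form of $\f:\R^n\to\R^n$. We must find either a root of $\f$ or a \emph{collision}, meaning points $\x\neq\x'$ with $\f(\x)=\f(\x')$. The problem \Inv\ is the same, with the promise that $\f$ is injective.
\end{definition}

\subsection{Line-following problems}

A \emph{reduction} between search problems maps instances forward and solutions backward, each in polynomial time. For promise problems it must also preserve the promise.

\begin{definition}[adapted from~\cite{FGMS}]\label{def:line}
An instance of \textsc{UniqueForwardEOPL} consists of Boolean circuits $\Su:\{0,1\}^\ell\to\{0,1\}^\ell$ and $\Po:\{0,1\}^\ell\to\{0,\dots,2^r-1\}$. A string $v$ is a \emph{node} if $\Su(v)\neq v$, and a node $v_0$ with $\Po(v_0)=0$ is given. A solution is either
\begin{itemize}
\item an \emph{end}: a node $v$ for which $\Su(v)$ is not a node or $\Po(\Su(v))\leq\Po(v)$, or
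\item two distinct nodes $v,w$ with $\Po(v)=\Po(w)$ or $\Po(v)<\Po(w)<\Po(\Su(v))$.
\end{itemize}
In the \emph{unit-step} variant, the inequality in the first item is replaced by $\Po(\Su(v))\neq\Po(v)+1$, and the second item requires $\Po(v)=\Po(w)$. An instance is a \emph{single line} if its nodes are $v_0,\Su(v_0),\dots,\Su^e(v_0)$ for some $e$, and only the last of these is an end.
\end{definition}

\begin{proposition}[from~\cite{FGMS}]\label{prop:FGMS}
Both problems in Definition~\ref{def:line} are \UE-complete. Their restrictions to single lines are \PUE-complete.
\end{proposition}

For hardness, we use the following version of the Sink-of-Verifiable-Line problem~\cite{AKV,BPR}.

\begin{definition}
Let $r,\ell\geq1$, $T:=2^r$ and $N:=2^\ell$. A \emph{trail} consists of sets of \emph{labels} $A_0,\dots,A_T\subset\{1,\dots,N\}$, a label $v_0\in A_0$, and maps $\Su_i:A_i\to A_{i+1}$ for $0\le i<T$. A solution is an element of $A_T$, or two distinct elements of one set $A_i$. The trail is \emph{unique} if each $A_i$ is a singleton $\{v_i\}$. As an input, a trail is given by $v_0$ and by Boolean circuits that test whether $v\in A_i$ and evaluate $\Su_i(v)$, given $(i,v)$.
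\end{definition}

\begin{lemma}\label{lem:trail}
The unit-step problem reduces to solving a trail, with single lines mapped to unique trails.
\end{lemma}
\begin{proof}
Identify strings with labels. Let $A_i$ contain the nodes of potential $i$ and the ends of potential less than $i$. Put $\Su_i(v):=v$ if $v$ is an end, and $\Su_i(v):=\Su(v)$ otherwise. Then $\Su_i$ maps $A_i$ into $A_{i+1}$, and $A_T$ contains only ends. Two distinct elements of $A_i$ either include an end or have equal potentials. For a single line, $A_i=\{\Su^{\min(i,e)}(v_0)\}$.
\end{proof}

\section{A line-following formulation of root-finding}\label{sec:upper}

Consider the abs-normal form~\eqref{eq:ANF} with $m=n$. No nondegeneracy assumption is made. For $\sigma\in\{-1,1\}^s$ and $\bm\Sigma:=\operatorname{diag}(\sigma)$, define
\begin{gather*}
\z_\sigma(\x):=(\mb I-\mb L\bm\Sigma)^{-1}(\mb c+\mb Z\x),\qquad
\f_\sigma(\x):=\mb b+\mb J\x+\mb Y\bm\Sigma\z_\sigma(\x),\\
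P_\sigma:=\{\x:\bm\Sigma\z_\sigma(\x)\geq\0\}.
\end{gather*}
On $P_\sigma$ we have $\z=\z_\sigma$ and $\f=\f_\sigma$. The component $z_{\sigma,i}$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. Let $\mathcal H$ be the set of all hyperplanes $\{z_{\sigma,i}=0\}$ with $z_{\sigma,i}$ nonconstant. Let $\sigma(\x)$ be the sign vector of $\z(\x)$, with zero counted as positive. By induction on the component index, $\sigma(\x)$ is constant on each open chamber of $\mathcal H$.

Call $\sigma$ \emph{essential} if $P_\sigma$ has nonempty interior and $\sigma_i=1$ whenever $z_{\sigma,i}$ is identically zero. This can be tested by linear programming. The sign vector of each chamber is essential. If $\sigma$ is essential, then $\sigma(\x)=\sigma$ throughout the interior of $P_\sigma$, so distinct essential sign vectors have polyhedra with disjoint interiors. If $\sigma$ is essential and $\f_\sigma$ is singular, then a collision in $P_\sigma$ can be computed in polynomial time.

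\begin{theorem}\label{thm:upper}
\RoC\ reduces to \textsc{UniqueForwardEOPL}, with injective functions mapped to single lines.
\end{theorem}

\begin{proof}
We use the following standard observation. Let $\varepsilon:=2^{-p-2}$ and $\bm\epsilon:=(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$. A nonzero affine function $a_0+a_1y_1+\dots+a_ny_n$, with integer coefficients bounded by $2^p$, has at $\bm\epsilon$ the sign of its first nonzero coefficient. We will apply this to exponentially large families of affine functions. By Cramer's rule, their coefficients have uniformly polynomial length, so a polynomially large $p$ suffices.

First use this observation to choose a point $\x^0$ on no hyperplane of $\mathcal H$. Put $\sigma^0:=\sigma(\x^0)$ and $\y^0:=\f(\x^0)$. If $\y^0=\0$ or $\f_{\sigma^0}$ is singular, then we already have a solution and may output any single line. Otherwise, with a new and larger $p$, define
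\[
\y(t):=(1-t)\y^0+\bm\epsilon,\qquad \x_\sigma(t):=\f_\sigma^{-1}(\y(t))\quad\text{whenever $\f_\sigma$ is invertible}.
\]
We choose $p$ so that, for all such $\sigma$:
\begin{enumerate}
\item[(G1)] $\x_\sigma(1)$ lies on no hyperplane of $\mathcal H$;
\item[(G2)] no point $\x_\sigma(t)$ lies on two distinct hyperplanes of $\mathcal H$;
\item[(G3)] $\x_{\sigma^0}(0)$ is interior to $P_{\sigma^0}$;
\item[(G4)] if $\x_\sigma(1)\in P_\sigma$, then $\f_\sigma^{-1}(\0)\in P_\sigma$.
\end{enumerate}
Conditions (G1) and (G2) ask that $\bm\epsilon$ avoid the proper affine subspaces $\f_\sigma(H)$ and $\f_\sigma(H\cap H')+\R\y^0$, for distinct $H,H'\in\mathcal H$. Conditions (G3) and (G4) ask that certain affine functions which are nonzero at $\0$ keep their signs at $\bm\epsilon$. Thus the observation provides all four.

Consider the numbers $0$ and $1$, and all times at which some line $\x_\sigma(\cdot)$ meets a hyperplane of $\mathcal H$. These are rationals of polynomial length. Choose an integer $\Gamma$ of polynomial length so that any two distinct ones differ by more than $1/\Gamma$.

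Call $\sigma$ a \emph{node} if it is essential, $\f_\sigma$ is invertible, and
\[
\{t\in[0,1]:\x_\sigma(t)\in P_\sigma\}=[\alpha_\sigma,\beta_\sigma]\quad\text{with }\alpha_\sigma<\beta_\sigma.
\]
By (G3), $\sigma^0$ is a node with $\alpha_{\sigma^0}=0$. For any node $\sigma$, each nonconstant constraint of $P_\sigma$ is nonnegative along $\x_\sigma([\alpha_\sigma,\beta_\sigma])$, and by (G1) it does not vanish identically there. Hence $\x_\sigma(t)$ is interior to $P_\sigma$ for $\alpha_\sigma<t<\beta_\sigma$. We say that distinct nodes $\sigma,\tau$ \emph{overlap} if their open intervals share a point $t$. In this case $\x_\sigma(t)$ and $\x_\tau(t)$ form a collision.

We claim that each node $\sigma$ yields, in polynomial time, a root, a collision, or a node $\tau$ with $\alpha_\tau=\beta_\sigma$. If $\beta_\sigma=1$, then $\f_\sigma^{-1}(\0)$ is a root by (G4). Otherwise $\mb p:=\x_\sigma(\beta_\sigma)$ lies on a hyperplane $H\in\mathcal H$, which is unique by (G2). This hyperplane divides a small ball around $\mb p$ into two open halves, each contained in a chamber. One has the sign vector $\sigma$, and the other has the essential sign vector
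\[
\tau:=\sigma\bigl(\x_\sigma(\beta_\sigma+1/\Gamma)\bigr)\neq\sigma.
\]
If $\f_\tau$ is singular, we obtain a collision. Otherwise $\f_\tau(\mb p)=\f(\mb p)=\y(\beta_\sigma)$, so $\x_\tau(\beta_\sigma)=\mb p$. By (G1), the line $\x_\tau(\cdot)$ crosses $H$ at this point. Near $\mb p$, the polyhedron $P_\tau$ coincides with a half-space bounded by $H$. Since $0<\beta_\sigma<1$, it follows that $\tau$ is a node with either $\beta_\tau=\beta_\sigma$ or $\alpha_\tau=\beta_\sigma$. In the first case $\sigma$ and $\tau$ overlap. This proves the claim.

Encode sign vectors as strings, and reserve one further string $\bot$. For a node $\sigma$, set $\Su(\sigma):=\bot$ if the claim yields a root or a collision, and $\Su(\sigma):=\tau$ otherwise. Set $\Po(\sigma):=\lfloor\Gamma\alpha_\sigma\rfloor$. All other strings are fixed by $\Su$ and have potential $0$. The initial node is $\sigma^0$.

By the choice of $\Gamma$, potentials of nodes are ordered exactly as the numbers $\alpha_\sigma$ are. Thus the ends are the nodes with $\Su(\sigma)=\bot$, and each yields a solution. A solution of the second kind consists of nodes with $\alpha_\sigma\leq\alpha_\tau<\beta_\sigma$, and these overlap.

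Finally, suppose that $\f$ is injective. Following $\Su$ from $\sigma^0$ then produces consecutive intervals that cover $[0,1]$. Any other node would overlap one of these, so the instance is a single line.
\end{proof}

For instance, in Example~\ref{ex:run}, conditions (G1)--(G4) hold with $x^0=-2$ and no perturbation. The nodes are $(-1,-1)$, $(1,-1)$ and $(1,1)$, with intervals $[0,\frac18]$, $[\frac18,\frac78]$ and $[\frac78,1]$. The last gives the root $x=2$. The sign vector $(-1,1)$, which causes the P-matrix test to fail, has an empty polyhedron and plays no role.

\section{Root-finding formulations of line-following}\label{sec:lower}

This section encodes a unique trail as a homeomorphism, in two ways. We first establish two lemmata that both constructions use.

\subsection{Interpolants in abs-normal form}

For a function $g$ on $\ZZ^d$, define its \emph{interpolant}
\begin{equation}\label{eq:interp}
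\Int g(\x):=\int_0^1 g\bigl(\lfloor\x+\omega\mb 1\rfloor\bigr)\,d\omega=\sum_{\ba\in\ZZ^d}g(\ba)\,\phi(\x-\ba),
\end{equation}
where $\mb 1$ is the vector of ones and
\[
\phi(\y):=\max\bigl(0,\;1-\max(0,y_1,\dots,y_d)+\min(0,y_1,\dots,y_d)\bigr).
\]
This is affine interpolation on the Freudenthal triangulation. The \emph{corners} of $\x$ are the points obtained by rounding each coordinate of $\x$ up or down, leaving integer coordinates unchanged. The integral in~\eqref{eq:interp} gives the following properties.
\begin{enumerate}
\item[(I1)] $\Int g(\x)$ is an average of values of $g$ at corners of $\x$, and $\Int$ reproduces affine functions.
\item[(I2)] If $g(\ba,\ba')=g^*(\ba)$ at every corner $(\ba,\ba')$ of $(\y,\x)$, then $\Int g(\y,\x)=\Int g^*(\y)$.
\item[(I3)] If $g$ is strictly increasing in one coordinate, then so is $\Int g$.
\end{enumerate}
The next lemma combines subgrids with bit extraction, a technique due to Yarotsky~\cite{Yarotsky}. We include a proof because we need exactness at every point.

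\begin{lemma}\label{lem:interp}
Fix $d$. Given $M$ in binary and a Boolean circuit for $g:\{-M,\dots,M\}^d\to\ZZ$, extended by zero to $\ZZ^d$, a program for $\Int g$ can be constructed in polynomial time.
\end{lemma}
\begin{proof}
Split $g$ by sign and by residues modulo $5$. By linearity, we may assume that $g\geq0$ is supported on a set $G=\ba^0+5\{0,\dots,2^q-1\}^d$, with $q=O(\log M)$.

The distance $\rho(\x)$ from $\x$ to $G$ has a short program. Indeed, the distance from $t$ to $\{0,\dots,2^q-1\}$ equals the distance from $|t-\frac12(2^q-1)|-\frac12$ to $\{0,\dots,2^{q-1}-1\}$, and this identity can be iterated in each coordinate.

For each coordinate $i$, start with $t:=(x_i-a^0_i)/5$, and for $e=q-1,\dots,0$ compute
\[
\beta_{i,e}:=\clip\bigl(5(t-2^e)+3\bigr),\qquad t\leftarrow t-2^e\beta_{i,e}.
\]
Put $\hat a_i:=a^0_i+5\sum_e2^e\beta_{i,e}$. If $\rho(\x)\leq2$, then $t$ is within $\frac25$ of an integer at every step, all $\beta_{i,e}$ are bits, and $\hat\ba$ is the point of $G$ nearest to $\x$.

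Evaluate a circuit for $g(\hat\ba)$ on the inputs $\beta_{i,e}$, using $\min$ for conjunction and $1-(\cdot)$ for negation. Its outputs $\gamma_e$ always lie in $[0,1]$, and they are the binary digits of $g(\hat\ba)$ when $\rho(\x)\leq2$. Return
\[
\sum_e2^e\min(\gamma_e,\psi),\qquad\text{where }\psi:=\min\bigl(\phi(\x-\hat\ba),\,\clip(2-\rho(\x))\bigr).
\]
If $\rho(\x)\leq1$, this equals $g(\hat\ba)\phi(\x-\hat\ba)=\Int g(\x)$. If $\rho(\x)\geq1$, then $\Int g(\x)=0$ and $\psi=0$: the first argument of the minimum vanishes when $\rho(\x)\leq2$, and the second when $\rho(\x)\geq2$.
\end{proof}

\begin{definition}
A \emph{trail program} is a program, generated in polynomial time from $1^r$, $1^\ell$ and $v_0$, that may also apply interpolants $\Int g$. Each such $g$ has at most four arguments, has integer values, and vanishes outside a specified box. It is evaluated by a polynomial-time algorithm that may ask whether $v\in A_i$, and may ask for $\Su_i(v)$ when $v$ is known to lie in $A_i$.
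\end{definition}

A trail program defines a $\PA$ function $\f$ for every trail, whether or not the trail has small circuits. If the trail is given by circuits, then Lemma~\ref{lem:interp} produces an abs-normal form of $\f$ in polynomial time. The next lemma shows that only unique trails need to be analyzed.

\begin{lemma}\label{lem:transfer}
Suppose that, for every unique trail, a trail program defines an injective function $\f:\R^n\to\R^n$, and a fixed polynomial-time rule recovers $v_{T-1}$ from the root of $\f$ without querying the trail. Then solving a trail reduces to \RoC\ for $\f$, with unique trails mapped to injective functions.
\end{lemma}
\begin{proof}
Consider any trail, and a root or collision of its function $\f$. Evaluate the trail program at the one or two given points, computing each interpolant from its values at the corners. This takes polynomial time. Record $(0,v_0)$, each pair $(i,v)$ for which a membership query succeeds, and each pair $(i+1,\Su_i(v))$ returned by a successor query. Every recorded pair $(i,v)$ satisfies $v\in A_i$. If two distinct labels are recorded with the same index, then they solve the trail.

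Otherwise, let $v_i^*$ be the label recorded with index $i$, if there is one, and any element of the nonempty set $A_i$ if not. Consider the unique trail with $A_i^*:=\{v_i^*\}$, and its function $\f^*$. This trail is used only in the analysis. It gives the same answer to every query that was made: positive answers and successors agree by construction, and negative answers agree since $A_i^*\subset A_i$. Thus $\f^*$ agrees with $\f$ at the given points.

Since $\f^*$ is injective, we cannot have been given a collision. We therefore have the root of $\f^*$, from which we recover $v^*_{T-1}\in A_{T-1}$. Its successor lies in $A_T$.
\end{proof}

\subsection{Homeomorphisms of the plane}\label{sec:plane}

Put $M:=16(4N)^{r+1}$. Our homeomorphism will be composed of maps of the following kind.

\begin{definition}
Let $I,K\subset[0,M]$ be closed intervals, and let $K_1,K_2$ be closed intervals in the interior of $K$, all with integer endpoints and positive lengths. Let $h:\R\to\R$ be the increasing $\PA$ function that is the identity outside $K$, maps $K_1$ onto $K_2$, and is affine on $K_1$ and on both components of $K\setminus K_1$. Define a \emph{displacement} on $\ZZ^2$ by
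\[
\mb d(\ba):=\Bigl(0,\ \tfrac1M\lfloor Mh(a_2)\rfloor-a_2\Bigr)\quad\text{if }\ba\in I\times K,\qquad \mb d(\ba):=\0\quad\text{otherwise}.
\]
The map $\y\mapsto\y+\Int\mb d(\y)$ is the \emph{vertical slide} from $K_1$ to $K_2$ on the rectangle $I\times K$. \emph{Horizontal slides} are defined by exchanging the coordinates.
\end{definition}

\begin{lemma}\label{lem:slide}
This slide is a homeomorphism of $\R^2$. It maps $I\times K_1$ onto $I\times K_2$, and fixes all points at distance at least $1$ from $I\times K$.
\end{lemma}
\begin{proof}
The last claim follows from (I1). All slopes of $h$ are at least $1/M$, so $a_2+d_2(\ba)$ is strictly increasing in $a_2$. By (I1) and (I3), the slide restricts to an increasing bijection of each vertical line. It is continuous and equals the identity outside a compact set, so it is a homeomorphism. On each vertical line over $I$, it sends the endpoints of $K_1$ to those of $K_2$, by (I1).
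\end{proof}

Next we define a tree of rectangles, called \emph{boxes}. Each box has a level, an index and a label. The top box is $[0,M]^2$, with level $r$, index $0$ and label $v_0$. Within a box $B$, we describe subsets in \emph{local coordinates}, which rescale each axis so that $B=[0,16]^2$. The \emph{core} of $B$ is $\core(B):=[4,12]^2$.

Let $B$ have level $k\geq1$ and index $i$, and put $j(B):=i+2^{k-1}$. Divide $[6,10]$ into $N$ equal intervals $I_1,\dots,I_N$, and let $I_v'$ be the middle half of $I_v$. The children of $B$ are the following boxes of level $k-1$:
\begin{itemize}
\item $B_0:=[0,16]\times[0,8]$, with the index and label of $B$. Its core is $[4,12]\times[2,6]$.
\item $B_v:=I_v\times[8,16]$ for $1\leq v\leq N$, with index $j(B)$ and label $v$. Its core is $I_v'\times[10,14]$.
\end{itemize}
Boxes of the same level have disjoint interiors. For each label $v$, we associate four slides with $B$:
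\begin{center}
\begin{tabular}{cllll}
\toprule
slide & direction & rectangle & from & to\\
\midrule
1 & vertical & $I_v'\times[1,15]$ & $[10,14]$ & $[3,5]$\\
2 & horizontal & $[5,11]\times[3,5]$ & $I_v'$ & $[6,10]$\\
3 & horizontal & $[1,15]\times[3,5]$ & $[6,10]$ & $[4,12]$\\
4 & vertical & $[4,12]\times[1,15]$ & $[3,5]$ & $[4,12]$\\
\bottomrule
\end{tabular}
\end{center}
Local coordinates serve only to specify these sets; slides and distances always refer to the original coordinates. The sides of every box are multiples of $64N$, so all interval endpoints above are multiples of $4$ in the original coordinates. In particular, each slide moves only interior points of $B$. By Lemma~\ref{lem:slide}, applying the four slides in order gives
\begin{equation}\label{eq:chain}
\core(B_v)\to I_v'\times[3,5]\to[6,10]\times[3,5]\to[4,12]\times[3,5]\to\core(B),
\end{equation}
where each set is mapped onto the next.

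Given a trail, we declare the top box to be \emph{live}. If $B$ is live, then so are $B_0$ and each $B_v$ with $v\in A_{j(B)}$. For a unique trail, there is exactly one live box of level $k$ for each index $i<T$ divisible by $2^k$, and its label is $v_i$.

\begin{theorem}\label{thm:plane}
There is a trail program $\f:\R^2\to\R^2$ with the following properties for every unique trail. The function $\f$ is a homeomorphism, and $\f(\x)=\x-\frac M2\mb 1$ outside $(0,M)^2$. Every $\x$ with $\|\f(\x)\|_\infty\leq M/4$ lies in the core of a level-$0$ box whose label is $v_{T-1}$.
\end{theorem}

\begin{proof}
We first describe the intended function for a unique trail, without regard to its evaluation. For $1\leq k\leq r$ and $1\leq p\leq4$, let $H_{k,p}$ perform slide $p$, with the label $v_{j(B)}$, in every live box $B$ of level $k$. These slides have disjoint supports. Hence $H_{k,p}$ is a homeomorphism of the form $\y\mapsto\y+\Int\mb d^*_{k,p}(\y)$, where $\mb d^*_{k,p}$ is the sum of their displacements. Define
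\[
F_0:=\mathrm{id},\qquad F_k:=H_{k,4}\circ H_{k,3}\circ H_{k,2}\circ H_{k,1}\circ F_{k-1}.
\]
Let $C_i$ be the core of the live level-$0$ box with index $i$. For each live box $B$ of level $k$ and index $i$, we claim that
\begin{equation}\label{eq:core}
F_k(C_{i+2^k-1})=\core(B).
\end{equation}
This is clear for $k=0$. For $k\geq1$, the live child $B_v$ has index $i+2^{k-1}$. By induction, $F_{k-1}$ maps $C_{i+2^k-1}$ onto $\core(B_v)$, and~\eqref{eq:chain} completes the step. Applying~\eqref{eq:core} to the top box shows that $F_r-\frac M2\mb1$ has all the required properties.

It remains to compute this function by a trail program. For any trail, and integer points $\ba,\ba'\in[0,M]^2$, define $\mb d_{k,p}(\ba,\ba')$ as follows. It is zero unless $\ba$ is interior to a live box $B$ of level $k$. If $p\in\{3,4\}$, it is the displacement at $\ba$ of slide $p$ of $B$, which does not depend on a label. If $p\in\{1,2\}$, we look for a label $v$ by trying two rules in order.
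\begin{enumerate}
\item[(i)] If the first local coordinate of $\ba$ is interior to some $I_v$ with $v\in A_{j(B)}$, use $v$.
\item[(ii)] If $\ba'$ is interior to a live level-$0$ box with index $j(B)-1$ and label $w$, use $v:=\Su_{j(B)-1}(w)$.
\end{enumerate}
If a label is found, then $\mb d_{k,p}(\ba,\ba')$ is the displacement at $\ba$ of slide $p$ with this label. Otherwise it is zero. It is also zero if $\ba$ or $\ba'$ lies outside $[0,M]^2$. The function $M\mb d_{k,p}$ has integer values, and is evaluated in polynomial time by descending the tree at most twice. Our trail program is
\[
\y\leftarrow\x;\qquad \y\leftarrow\y+\Int\mb d_{k,p}(\y,\x)\ \text{ for }(k,p)=(1,1),(1,2),\dots,(r,4);\qquad \f(\x):=\y-\tfrac M2\mb1.
\]

We show by induction over its steps that, for a unique trail, step $(k,p)$ replaces the current point $\y$ by $H_{k,p}(\y)$. By (I2), it suffices to check that $\mb d_{k,p}(\ba,\ba')=\mb d^*_{k,p}(\ba)$ for all corners $\ba$ of $\y$ and $\ba'$ of $\x$. If $\x\notin[0,M]^2$, then $\y=\x$ and both sides vanish, so assume $\x\in[0,M]^2$. Equality is immediate for $p\in\{3,4\}$. For $p\in\{1,2\}$, any label found equals $v:=v_{j(B)}$, by uniqueness. Thus we need only show that a label is found whenever $\ba$ lies in the rectangle of slide $p$ of a live box $B$ with this label. For $p=1$, rule (i) applies.

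For $p=2$, we have $\ba\in[5,11]\times[3,5]$, and so $\y\in\core(B_0)$. Suppose first that $\y$ is at distance less than $1$ from the rectangle of slide $1$. Then $\ba$ is at distance less than $2$ from that rectangle. Since $I_v$ extends at least $4$ beyond each end of $I_v'$, rule (i) applies. Otherwise $H_{k,1}(\y)=\y$. But $\y=H_{k,1}(F_{k-1}(\x))$ by induction, and $H_{k,1}$ is injective. Hence $F_{k-1}(\x)=\y\in\core(B_0)$. Applying~\eqref{eq:core} to $B_0$ gives $\x\in C_{j(B)-1}$. This rectangle has integer vertices, so it contains $\ba'$, and rule (ii) applies.
\end{proof}

Intuitively, undoing slide $2$ in the top box requires the label $v_{T/2}$, which is found by solving the first half of the trail. Only then can the second half be located. In the forward direction, a point reaches slide $2$ only if its current or original position already discloses this label.

\subsection{Homeomorphisms with unit leading minors}

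Fujisawa and Kuh~\cite{FK} showed that a $\PA$ function from $\R^n$ to itself is a homeomorphism if, for each $k$, the leading principal minors of order $k$ have the same nonzero sign on all full-dimensional pieces. Our second construction satisfies a particularly strong form of this condition.

\begin{theorem}\label{thm:minors}
There is a trail program $\f:\R^r\to\R^r$ with the following properties for every unique trail. The function $\f$ is bijective, and on each full-dimensional piece all leading principal minors of its Jacobian equal $1$. The first coordinate of its root is $8(r+1)v_{T-1}$.
\end{theorem}

\begin{proof}
Put $R:=r+1$ and $D:=8R$. Again we first describe the intended value $\mb u=\f(\x)$ for a unique trail. Set $i_r:=0$ and $\theta_r:=R$. For $k=r,\dots,1$, set
\begin{equation}\label{eq:down}
\begin{aligned}
j_k&:=i_k+2^{k-1}, &\qquad \delta_k&:=\min\bigl(|x_k-Dv_{j_k}|,\,3R\bigr),\\
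i_{k-1}&:=\begin{cases}j_k&\text{if }\delta_k<2R,\\ i_k&\text{otherwise},\end{cases} & \theta_{k-1}&:=\min\bigl(\theta_k,\,|\delta_k-2R|\bigr).
\end{aligned}
\end{equation}
Write $\mb u_{<k}:=(u_1,\dots,u_{k-1})$, with norm zero if $k=1$. For $k=1,\dots,r$, set
\begin{equation}\label{eq:up}
\lambda_k:=\clip\bigl(\min(\theta_k,\,R-\|\mb u_{<k}\|_\infty)-k\bigr),\qquad u_k:=x_k-D\lambda_kv_{j_k}.
\end{equation}

The term $D\lambda_kv_{j_k}$ depends only on $u_1,\dots,u_{k-1},x_{k+1},\dots,x_r$. So $\x\mapsto\mb u$ is a composition of $r$ bijective shears, the $k$th of which replaces $x_k$ by $u_k$. Each shear is affine, with determinant one, on each part of a finite polyhedral partition. Thus, almost everywhere, the Jacobian is $\mb E_r\cdots\mb E_1$, where $\mb E_k$ differs from $\mb I$ only in the off-diagonal entries of row $k$. Its first $k$ rows are those of $\mb E_k\cdots\mb E_1$. This last matrix has determinant one, and its other rows are those of $\mb I$. Hence the leading minor of order $k$ is one.

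If $\mb u=\0$, then for $k=r,\dots,1$ in turn we obtain $\theta_k=R$, $\lambda_k=1$, $\delta_k=0$ and $i_{k-1}=j_k$. Thus $j_1=T-1$ and $x_1=Dv_{T-1}$.

To evaluate this function we will need the following implication:
\begin{equation}\label{eq:reveal}
\lambda_k>0\ \text{ and }\ \delta_k=3R\quad\Longrightarrow\quad\theta_0>1\ \text{ and }\ i_0=j_k-1.
\end{equation}
Its hypotheses give $\theta_k>k$, $\|\mb u_{<k}\|_\infty<R-k$, $\theta_{k-1}=\theta_k$ and $i_{k-1}=i_k$. For $l=k-1,\dots,1$ in turn, it follows that $\lambda_l=1$ and $\delta_l=|u_l|<R$, so that $\theta_{l-1}=\theta_l$ and $i_{l-1}=i_l+2^{l-1}$. This proves~\eqref{eq:reveal}.

Now consider any trail. For integers $i,w,a,\lambda$, put $j:=i+2^{k-1}$ and $v:=\lfloor a/D+\frac12\rfloor$, and regard sets $A_j$ and $A_{j-1}$ as empty unless $1\leq j\leq T$. Define
\begin{align*}
\Delta_k(i,a)&:=\begin{cases}\min(|a-Dv|,3R)&\text{if }v\in A_j,\\3R&\text{otherwise},\end{cases}\\
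\mathrm{Next}_k(i,w,a)&:=\begin{cases}(j,v)&\text{if }\Delta_k(i,a)<2R,\\(i,w)&\text{otherwise},\end{cases}\\
\mathrm{Shift}_k(i,w,a,\lambda)&:=\begin{cases}D\lambda v&\text{if }v\in A_j,\\D\lambda\,\Su_{j-1}(w)&\text{if }v\notin A_j\text{ and }w\in A_{j-1},\\0&\text{otherwise}.\end{cases}
\end{align*}
The program starts with $(i_r,w_r,\theta_r):=(0,v_0,R)$, and for $k=r,\dots,1$ computes
\[
\delta_k:=\Int\Delta_k(i_k,x_k),\qquad(i_{k-1},w_{k-1}):=\Int\mathrm{Next}_k(i_k,w_k,x_k),
\]
and $\theta_{k-1}$ as in~\eqref{eq:down}. For $k=1,\dots,r$, it then computes $\lambda_k$ as in~\eqref{eq:up}, and
\[
u_k:=x_k-\Int\mathrm{Shift}_k(i_k,w_0,x_k,\lambda_k).
\]
Arguments of interpolants are first truncated to $[-M',M']$, where $M':=D(N+1)+T$, so the three grid functions may be set to zero outside this range. Truncating $x_k$ does not change the intended value of $\delta_k$.

We compare the computed and intended values for a unique trail, where $w_k$ is intended to be $v_{i_k}$. For each $k$, one of the following holds:
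\begin{enumerate}
\item[(a)] the intended $\theta_k$ exceeds $1$, and $i_k,w_k,\theta_k$ are computed exactly;
\item[(b)] both the intended and the computed $\theta_k$ are at most $1$.
\end{enumerate}
Indeed, (a) holds for $k=r$, and (b) passes from $k$ to $k-1$. Suppose (a) holds for $k$. The intended $\delta_k$ is a $1$-Lipschitz $\PA$ function of $x_k$ with integer breakpoints, and agrees with $\Delta_k(i_k,\cdot)$ at integers. So $\delta_k$ and $\theta_{k-1}$ are computed exactly. If $\theta_{k-1}>1$, then all corners of $x_k$ select the intended case of $\mathrm{Next}_k$, and (a) holds for $k-1$. Otherwise (b) does.

Finally, we show by induction that $u_k$ is computed exactly. In either case $\lambda_k$ is exact, since it is zero in case (b). If $\lambda_k=0$, then the interpolant of $\mathrm{Shift}_k$ vanishes, as required. Suppose $\lambda_k>0$, so that (a) holds. If $\delta_k<3R$, then every corner of $x_k$ gives $v=v_{j_k}$. If $\delta_k=3R$, then~\eqref{eq:reveal} shows that $w_0$ is computed exactly and equals $v_{j_k-1}$. In both situations, $\mathrm{Shift}_k(i,w,a,\lambda)=D\lambda v_{j_k}$ at every corner of its argument. By (I1) and (I2), its interpolant equals $D\lambda_kv_{j_k}$.
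\end{proof}

For instance, when $r=2$, the second component is
\[
u_2=x_2-24v_2\clip(1-|u_1|).
\]
The first component is $u_1=x_1-24v_1$ when $|x_2-24v_2|\geq8$, and $u_1=x_1-24v_3$ when $|x_2-24v_2|\leq4$. Whenever $v_2$ affects $u_2$, either $x_2$ discloses $v_2$, or $x_1$ discloses its predecessor $v_1$. The root is $(24v_3,24v_2)$.

\section{Completeness and its consequences}\label{sec:main}

\subsection{Root-finding}

\begin{theorem}\label{thm:main}
\RoC\ is \UE-complete, and remains so when $n=2$. \Inv\ is \PUE-complete, and remains so under either one of the following restrictions:
\begin{enumerate}
\item[(i)] $n=2$, and $\f$ is a translation outside a given square;
\item[(ii)] on each full-dimensional piece of $\f$, all leading principal minors of the Jacobian equal $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Membership follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:FGMS}. The programs of Theorems~\ref{thm:plane} and~\ref{thm:minors} satisfy the hypotheses of Lemma~\ref{lem:transfer}. In the planar case, the level-$0$ box containing the root is found by descending the tree, whose geometry does not depend on the trail. Hardness now follows from Lemma~\ref{lem:trail} and Proposition~\ref{prop:FGMS}.
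\end{proof}

When $n=1$, an injective function is monotone and its root is a rational of polynomial length, so bisection and continued fractions solve \Inv\ in polynomial time. Thus the full difficulty appears as soon as there are two unknowns.

In the following corollary, \textsc{P-LCP} is the problem of solving $\0\leq\mb w\perp\mb q+\mb M\mb w\geq\0$ under the promise that $\mb M$ is a P-matrix.

\begin{corollary}\label{cor:PLCP}
\Inv\ in any dimension, and in particular \textsc{P-LCP}, reduces to \Inv\ in two unknowns. Conversely, \Inv\ in two unknowns reduces to \textsc{P-LCP} if and only if \textsc{P-LCP} is \PUE-complete.
\end{corollary}
\begin{proof}
Through $\mb w=\max(-\x,\0)$, the solutions of the LCP correspond bijectively to the roots of
\[
\x\mapsto\max(\x,\0)-\mb M\max(-\x,\0)-\mb q.
\]
A P-matrix LCP has exactly one solution for each $\mb q$~\cite{CPS}, so this function is bijective. Both claims now follow from Theorem~\ref{thm:main}.
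\end{proof}

Hence, finding an efficient reformulation that turns every invertible abs-normal form into a P-matrix LCP is equivalent to the promise version of the P-LCP conjecture in~\cite{FGMS}.

A Sink-of-Verifiable-Line instance consists of a start string $v_0$, a length $T'$, a successor circuit $\Su$, and a circuit promised to accept $(i,v)$, for $0\le i\le T'$, exactly when $v=\Su^i(v_0)$. The task is to find $\Su^{T'}(v_0)$. Bitansky, Paneth and Rosen~\cite{BPR} constructed efficiently samplable instances that no polynomial-time algorithm solves with nonnegligible probability, assuming subexponentially secure indistinguishability obfuscation and injective one-way functions.

\begin{corollary}
Under these assumptions, there is an efficiently samplable distribution of abs-normal forms of homeomorphisms of $\R^2$ whose roots no polynomial-time algorithm finds with nonnegligible probability.
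\end{corollary}
\begin{proof}
Choose $T=2^r>T'$, and repeat the last string of the line to obtain a unique trail with $v_{T-1}=\Su^{T'}(v_0)$. Apply Theorem~\ref{thm:plane} and Lemma~\ref{lem:interp}.
\end{proof}

\subsection{Optimization}

Zhang and Khan~\cite{ZK} also showed that a scalar $\PA$ function $g$ has a global minimum if and only if its horizon function $g^\infty(\bm\xi)=\lim_{t\to\infty}g(t\bm\xi)/t$ is nonnegative. The next corollary shows that minimization remains hard when existence is evident and there are no spurious local minima.

\begin{corollary}
Let $g:\R^2\to\R$ be given in abs-normal form, with the promise that $g=\|\f\|_1$ for a $\PA$ homeomorphism $\f$, and that $g^\infty=\|\cdot\|_1$. In particular, $g$ has exactly one local minimizer, its minimum is zero, and its sublevel sets at positive levels are closed topological discs. Then finding $\x$ with $g(\x)\leq\frac14g(\0)$ is \PUE-hard.
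\end{corollary}
\begin{proof}
Take $\f$ from Theorem~\ref{thm:plane}. Since $\f(\x)-\x$ is bounded, $g^\infty=\|\cdot\|_1$. Moreover, $g(\0)=M$. Any $\x$ with $g(\x)\leq M/4$ satisfies $\|\f(\x)\|_\infty\leq M/4$, and so discloses $v_{T-1}$. The claim follows from Lemma~\ref{lem:trail} and Proposition~\ref{prop:FGMS}.
\end{proof}

\section{Conclusion}

For a function in abs-normal form, injectivity guarantees a single path to the root, and in the worst case it guarantees nothing more. This remains true with only two unknowns, and it remains true under the classical condition on leading minors. Conversely, \UE\ may now be defined without reference to lines or potentials, as the class of problems that reduce to finding a root or a collision of a piecewise-affine map of the plane.

Our results do not settle the complexity of \textsc{P-LCP}. The P-matrix condition in Proposition~\ref{prop:ZK} constrains all sign vectors, including those with empty polyhedra, whereas our constructions control only the pieces that actually occur. Our functions also use deeply nested absolute values, and we claim no polynomial bound on their condition numbers. Future work may consider whether inversion is easier for simply switched forms, in which $\mb L=\0$, or when $\f$ and $\f^{-1}$ both have polynomially bounded Lipschitz constants.

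\end{document}
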